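# UNIVERSAL DISCRETE DENOISING FOR CHANNELS WITH MEMORY: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $M$-ary signal is observed after modulo-$M$ addition of stationary noise with a known law. Zhang and Weissman proved that it can be denoised universally, in both the semi-stochastic and the stochastic setting, if the noise has summable $\alpha$-mixing coefficients and all block channel matrices are invertible. We replace these hypotheses by exact ones. For invertible channels, universal denoisers exist for all loss functions if and only if the noise is weakly mixing. No mixing rate is needed, and ergodicity is not enough for any denoiser. For weakly mixing noise, the exact condition is an identifiability property strictly weaker than invertibility. We also give a criterion for arbitrary stationary noise. Under the original hypotheses we allow longer contexts and obtain almost sure convergence. Finally, we prove the converse under Hamming loss for a broad class of binary channels, and determine which nondegenerate burst noise channels admit universal denoising. One of them does so although its channel matrices are singular for every context length $k\ge1$.

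## 1. Introduction

The discrete universal denoiser (DUDE) of [11] asymptotically attains optimum performance on a known invertible memoryless channel, without knowledge of the signal. Later work on memoryless channels treated general output alphabets [2], channel uncertainty [4], time-varying rules [7], and lower bounds on the excess loss [9]. Zhang and Weissman [12, Theorem 1] established universality for noise with memory, and Giurcăneanu and Yu [6] developed efficient implementations for that setting. The theorem of [12] assumes summable mixing coefficients and invertible channel matrices. We know of no later result that identifies the noise processes for which its conclusions hold.

This paper gives such a characterization. The main step is a converse: on an invertible channel, the existence of universal denoisers forces the noise to be weakly mixing. We also show that invertibility, which is argued informally in [12, Section 2-A] to be necessary, is not.

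Three earlier ideas enter. That weak mixing lets a channel preserve ergodicity is classical (cf. [1, 8]), and underlies our positive results. Gemelos, Sigurjónsson and Weissman [4] observed that a Bernoulli signal and the noise of an *unknown* memoryless channel can trade places without changing the output law. Our converses develop this exchange for a *known* channel. Our identifiability property is the analogue of the consistency condition of Frey, Manton and Zhu [3] for families of i.i.d. signal–observation pairs.

Section 2 describes the setting and the denoisers, and states and proves the main theorem. Section 3 treats Hamming loss and the burst noise channel. Section 4 summarizes the results and their limits. The remaining proofs are in the appendices.

## 2. Stationary Additive Noise

### 2-A. Problem Setting

Let $\mathcal A=\{0,\dots,M-1\}$, $M\ge2$, and let $Z_i=X_i\oplus N_i$, where $\oplus$ and $\ominus$ are taken modulo $M$. The noise $N=\{N_i\}_{i\in\mathbb Z}$ is stationary with law $\nu$. A loss function is a map $\Lambda:\mathcal A^2\to[0,\infty)$, with maximum $\Lambda_{\max}$. An $n$-block denoiser is a map $\hat X^n:\mathcal A^n\to\mathcal A^n$, which may depend on $\nu$ and $\Lambda$. Put

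$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda(x_i,\hat X_i(z^n)),\qquad D_k(x^n,z^n)=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda(x_i,f(z_{i-k}^{i+k})).$$

A *source* is a two-sided stationary process $X$ independent of $N$. If its law is $\mu$, the output law is written $\mu*\nu$. Let $\mathbb D(X)=\inf_n\min_{\hat X^n}EL_{\hat X^n}(X^n,Z^n)$.

A sequence of denoisers is *semi-stochastically universal* if, for some $k_n\to\infty$ with $k_n/n\to0$,

$$\max_{x^n}E\left|L_{\hat X^n}(x^n,Z^n)-D_{k_n}(x^n,Z^n)\right|\to0.$$

It is *stochastically universal* if $EL_{\hat X^n}(X^n,Z^n)\to\mathbb D(X)$ for every source. Since the loss is bounded, these are the two conclusions of [12, Theorem 1].

Let $\Pi_k(y,u)=P(N_{-k}^k=u\ominus y)$ for $y,u\in\mathcal A^{2k+1}$. The channel is *invertible* if every $\Pi_k$ is. The theorem of [12] assumes invertibility together with

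$$\sum_t\alpha_t<\infty,\qquad \frac1n\,k_nM^{12k_n}\left(\|\Pi_{k_n}^{-1}\|+1\right)^2\to0. \tag{1}$$

Here $\|\cdot\|$ is the largest magnitude of an entry, and $\alpha_t$ is the supremum of $|P(N_a^b=u,N_c^d=v)-P(N_a^b=u)P(N_c^d=v)|$ over all blocks with $c-b\ge t$ and all words $u,v$.

Define the joint type

$$q_k[a,u]=\frac1{n-2k}\left|\{k<i\le n-k:\ x_i=a,\ z_{i-k}^{i+k}=u\}\right|.$$

For any source, $q_k$ has an almost sure limit $q_k^\infty$, possibly random, by the ergodic theorem. With $T$ denoting the shift, our conditions are the following.

- The noise is *weakly mixing* if, for all cylinder sets $B,C$,
$$\frac1n\sum_{t=1}^n|\nu(B\cap T^{-t}C)-\nu(B)\nu(C)|\to0.$$
- The channel is *identifiable* if any two sources with the same output law have the same law of $(X_0,Z)$.
- The channel is *revealing* if, for every source and every $k$, the limit $q_k^\infty$ is almost surely a measurable function of the process $Z$. The function may depend on the law of the source.

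### 2-B. Description of the Denoisers

Any real array $g[a,u]$ computed from $z^n$ defines a *plug-in denoiser*

$$\hat X_i=\arg\min_b\sum_a\Lambda(a,b)\,g[a,z_{i-k}^{i+k}],\qquad k<i\le n-k,$$

with arbitrary values at the other positions. The following is essentially [11, Lemma 1].

**Lemma 1.** *The plug-in denoiser satisfies* $|L_{\hat X^n}-D_k|\le\Lambda_{\max}(\|g-q_k\|_1+2k/n)$.

*Proof.* Write $\langle g,f\rangle=\sum_{a,u}g[a,u]\Lambda(a,f(u))$. Let $\hat f$ be the plug-in rule and let $f$ attain $D_k$. Since $\langle g,\hat f\rangle\le\langle g,f\rangle$,

$$0\le\langle q_k,\hat f\rangle-D_k\le\langle q_k-g,\hat f\rangle-\langle q_k-g,f\rangle\le\Lambda_{\max}\|g-q_k\|_1.$$

Also $|L_{\hat X^n}-\langle q_k,\hat f\rangle|\le2k\Lambda_{\max}/n$. □

We use two choices of $g$. For an invertible channel, let $\hat P$ be the empirical distribution of the $(2k+1)$-tuples of $z^n$, and put

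$$\hat q_k[a,u]=\sum_{y:\,y_0=a}(\hat P^T\Pi_k^{-1})(y)\,\Pi_k(y,u).$$

The resulting denoiser $\hat X^{n,k}$ is that of Zhang and Weissman.

For an arbitrary channel, let $\tilde X^{n,k}$ be the plug-in denoiser of a minimizer in

$$\epsilon_{n,k}=\min_g\max_{x^n}E\|g(Z^n)-q_k\|_1, \tag{2}$$

where $g$ ranges over maps from $\mathcal A^n$ to probability vectors on $\mathcal A\times\mathcal A^{2k+1}$.

### 2-C. Universal Asymptotic Optimality

Consider two statements about the channel.

**(U1)** For every loss function there is a semi-stochastically universal sequence.

**(U2)** For every loss function there is a stochastically universal sequence.

**Theorem 1.** *Let $N$ be any stationary noise. Every semi-stochastically universal sequence is stochastically universal. Moreover:*

1. *Invertible channels: (U1), (U2) and weak mixing of $N$ are equivalent. When they hold, $\hat X^{n,k_n}$ is universal in both senses, for a sequence $k_n$ depending only on $\nu$.*
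2. *Weakly mixing noise: (U1), (U2) and identifiability are equivalent.*
3. *Arbitrary noise: (U1) holds if and only if the channel is revealing. In that case $\tilde X^{n,k_n}$ is universal in both senses, for a sequence $k_n$ depending only on $\nu$.*

**Example 1 (Modulated binary noise).** As in [12, Example 2], let the $N_i$ be conditionally independent Bernoulli$(\delta_{S_i})$ given a stationary state process $S$, with all $\delta_s\le\delta<1/2$. The matrix $\Pi_k$ is symmetric, with eigenvalues

$$E\prod_{i\in I}(1-2\delta_{S_i})\ge(1-2\delta)^{2k+1},\qquad I\subseteq\{-k,\dots,k\}.$$

The channel is therefore invertible. Covariances between disjoint noise blocks are covariances between functions of $S$, so $N$ is weakly mixing whenever $S$ is. Theorem 1 thus covers long-range dependent bursts, and even state processes that are weakly mixing but not mixing. In contrast, for two states with different crossover probabilities, (1) fails as soon as the state covariances are not absolutely summable.

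**Example 2 (Periodic interference).** In Example 1, let $S$ alternate between two states with a uniformly random phase, and let $\delta_1<\delta_2$. The noise is ergodic and the channel is invertible. The covariance of $(-1)^{N_i}$ at lag $t\ne0$ is $(-1)^t(\delta_2-\delta_1)^2$, so $N$ is not weakly mixing. Hence (U1) and (U2) fail, however close $\delta_1$ is to $\delta_2$.

The positive half of part 1 has a quantitative form. Let $\kappa_k$ be the spectral norm of $\Pi_k^{-1}$, and put

$$\rho_k(t)=\max_{d\in\mathcal A^{2k+1}}\sum_u\operatorname{Cov}\left(\mathbf 1\{N_{-k}^k=u\},\mathbf 1\{N_{t-k}^{t+k}=u\oplus d\}\right),\qquad\Gamma_{k,n}=1+2\sum_{t=1}^n\rho_k(t). \tag{3}$$

The sums over $u$ add up to zero as $d$ varies, and each is at most one. Hence $0\le\rho_k(t)\le1$. The next two results are proved in Appendix A.

**Theorem 2.** *For any stationary noise with $\Pi_k$ invertible, and any $n>2k$,*

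$$\max_{x^n}E|L_{\hat X^{n,k}}-D_k|\le\Lambda_{\max}\left[(\kappa_k+\sqrt M)\sqrt{\frac{M^{2k+1}\Gamma_{k,n}}{n-2k}}+\frac{2k}n\right].$$

**Corollary 1.** *Let the channel be invertible, $\sum_t\alpha_t<\infty$ and $k_n\to\infty$. Put $\tau_n=M^{8k_n}\|\Pi_{k_n}^{-1}\|^2/n$.*

1. *If $\tau_n\to0$, then $\hat X^{n,k_n}$ is universal in both senses.*
2. *If $\tau_n=O((\log n)^{-5})$, then $L_{\hat X^{n,k_n}}-D_{k_n}\to0$ almost surely for every infinite individual sequence.*
3. *Let $\alpha_t^*$ be the supremum of $|P(B\cap C)-P(B)P(C)|$ over $B\in\sigma(N_{-\infty}^0)$ and $C\in\sigma(N_t^\infty)$. If $\sum_t\alpha_t^*<\infty$, then $k_nM^{2k_n}\kappa_{k_n}^2/n\to0$ suffices for universality in both senses.*

In Example 1 with a finite irreducible aperiodic Markov state process, part 3 permits $k\,2^{2k}(1-2\delta)^{-4k}=o(n)$. The corresponding condition in [12] has $2^{12k}$ in place of $2^{2k}$. Part 2 applies whenever (1) holds and $k_n\ge c\log n$ for some $c>0$.

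### 2-D. Proof of Theorem 1

A function of $(X,N)$ is *local* if it depends on finitely many coordinates. For such $h$ let

$$A_nh=\frac1n\sum_{i=1}^nh(T^iX,T^iN).$$

For a source, $A_nh$ converges almost surely and in $L^2$ to $h^\infty=E[h\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field of $(X,N)$. The Bayes risk given information $\mathcal F$ is

$$U(\mathcal F)=E\min_bE[\Lambda(X_0,b)\mid\mathcal F].$$

A *label* of $X$ is a complex random variable $V$ such that $(X,V)$ is independent of $N$ and $(TX,V)$ has the same law as $(X,V)$. The conditional law of $X$ given a label is almost surely stationary.

The first two lemmas show that universality makes time-invariant side information useless.

**Lemma 2.** *Fix a loss function.*

*(a) For every source, $\mathbb D(X)=U(Z)$.*

*(b) A semi-stochastically universal sequence is stochastically universal. If one exists, then $U(Z,\mathcal I)=U(Z)$ for every source.*

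*(c) If a stochastically universal sequence exists, then $U(Z,V)=U(Z)$ for every source and every label.*

*Proof.* (a) This is as in [11]. By stationarity, every denoiser has expected loss at least $U(Z)$. The best order-$k$ rule has expected loss at most $U(Z_{-k}^k)+2k\Lambda_{\max}/n$, and $U(Z_{-k}^k)\to U(Z)$ by martingale convergence.

(b) We have $D_k=\sum_u\min_b\sum_a\Lambda(a,b)q_k[a,u]$ and $q_k^\infty[a,u]=P(X_0=a,Z_{-k}^k=u\mid\mathcal I)$. Hence $ED_k\to U(Z_{-k}^k,\mathcal I)$. For $k_n\ge k$ we also have $(n-2k_n)D_{k_n}\le(n-2k)D_k$. Letting $n\to\infty$ and then $k\to\infty$ gives

$$U(Z)\le\liminf EL_{\hat X^n}\le\limsup EL_{\hat X^n}\le U(Z,\mathcal I)\le U(Z).$$

(c) Apply universality and (a) to the conditional law of $X$ given $V$. Bounded convergence gives $EL_{\hat X^n}\to\lim_kU(Z_{-k}^k,V)=U(Z,V)$. Applied to $X$ itself, universality gives the limit $U(Z)$. □

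**Lemma 3.** *Fix a source, and let $\mathcal J$ be either $\mathcal I$ or the $\sigma$-field of a label. If $U(Z,\mathcal J)=U(Z)$ for every loss function, then*

$$P(X_0=a\mid Z,\mathcal J)=P(X_0=a\mid Z)\quad\text{for all }a. \tag{4}$$

*Moreover, $E[h^\infty\mid Z,\mathcal J]=E[h^\infty\mid Z]$ for every local function $h$ of $(X_0,Z)$.*

*Proof.* Denote the left and right sides of (4) by $p'$ and $p$. For $t\in[0,1]$ take $\Lambda(x,0)=\mathbf 1\{x=a\}$ and $\Lambda(x,b)=t$ for $b\ne0$. The hypothesis gives $E\min(p',t)=E\min(p,t)$. Integration over $t$ yields $E(p'-p'^2/2)=E(p-p^2/2)$. Since $p=E[p'\mid Z]$, it follows that $E(p'-p)^2=0$.

By stationarity, (4) also holds with $X_i$ in place of $X_0$. Thus $E[A_nh\mid Z,\mathcal J]=E[A_nh\mid Z]$, and we pass to the limit in $L^2$. □

A *character* is a function $\psi(y)=\omega^{\sum_ja_jy_j}$ on $\mathcal A^{\mathbb Z}$, where $\omega=e^{2\pi\sqrt{-1}/M}$, $a_j\in\mathcal A$, and the *support* $\{j:a_j\ne0\}$ is finite. Characters span the local functions on $\mathcal A^{\mathbb Z}$. Write $\hat\nu(\psi)=E\psi(N)$.

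The characters supported in $[-k,k]$ form an eigenbasis of $\Pi_k$, with eigenvalues $\hat\nu(\psi)$ (cf. [12, Theorem 4]). Invertibility therefore means that $\hat\nu$ never vanishes.

Let $c_\psi(t)=E[\psi(T^tN)\overline{\psi(N)}]-|\hat\nu(\psi)|^2$. Call $\psi$ *diffuse* if

$$\frac1{n^2}\sum_{i,j=1}^n|c_\psi(i-j)|^2\to0. \tag{5}$$

By Wiener's lemma, the left side tends to the sum of the squared atoms of the spectral measure of $c_\psi$. So $\psi$ is diffuse exactly when $\psi-\hat\nu(\psi)$ is orthogonal to all eigenfunctions of $T$ in $L^2(\nu)$. Weak mixing is equivalent to the absence of nonconstant eigenfunctions [10, Section 1.7]. Consequently, *$N$ is weakly mixing if and only if every character is diffuse.*

**Lemma 4.** *If $\chi$ is diffuse, then for every source and every character $\psi$,*

$$(\psi(X)\chi(N))^\infty=\hat\nu(\chi)\,(\psi(X))^\infty\quad\text{almost surely}.$$

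*Proof.* Given $X$, the second moment of $A_n[\psi(X)(\chi(N)-\hat\nu(\chi))]$ is at most $n^{-2}\sum_{i,j}|c_\chi(i-j)|$. This tends to zero by (5) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1 assuming Theorem 2.* The opening assertion is Lemma 2(b). In particular, (U1) implies (U2).

**Part 1, sufficiency.** Weak mixing gives $\Gamma_{k,n}/n\to0$ for each fixed $k$. The bound of Theorem 2 therefore tends to zero along any sufficiently slowly growing $k_n\to\infty$.

**Part 1, necessity.** Assume invertibility and (U2). We prove that every character $\psi$ is diffuse, by induction on the size of its support. The constant character is diffuse. For any other $\psi$, after a translation we can write

$$\psi(y)=\omega^{ay_0}\chi(y),$$

where $\chi$ has smaller support and is therefore diffuse.

Take any source $X$, with the label $V=(\psi(X))^\infty$. The function

$$h=\omega^{aX_0}\chi(Z)=\psi(X)\chi(N)$$

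depends only on $(X_0,Z)$, and $h^\infty=\hat\nu(\chi)V$ by Lemma 4. Lemmas 2(c) and 3 give

$$\hat\nu(\chi)V=E[h^\infty\mid Z,V]=E[h^\infty\mid Z].$$

Since $\hat\nu(\chi)\ne0$, the label $V$ is almost surely a function of $Z$.

Now let $N,N',N''$ be independent with law $\nu$, and choose the source $X=N'\ominus N''$. Then

$$Z=N\oplus N'\ominus N'',\qquad V=\lim_n\frac1n\sum_{i=1}^n\psi(T^iN')\overline{\psi(T^iN'')}.$$

Exchanging $N$ and $N'$ preserves the joint law and leaves $Z$ unchanged. As $V$ is a function of $Z$, the exchange also leaves $V$ unchanged almost surely. Hence the bounded variables

$$\Delta_n=\frac1n\sum_{i=1}^n\left[\psi(T^iN)-\psi(T^iN')\right]\overline{\psi(T^iN'')}$$

tend to zero almost surely, and so in $L^2$. By independence,

$$E|\Delta_n|^2=\frac2{n^2}\sum_{i,j}c_\psi(i-j)\left(\overline{c_\psi(i-j)}+|\hat\nu(\psi)|^2\right)\ge\frac2{n^2}\sum_{i,j}|c_\psi(i-j)|^2,$$

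because $\sum_{i,j}c_\psi(i-j)$ is a variance. Thus $\psi$ is diffuse, which completes the induction.

**Part 3, necessity.** Assume (U1). By Lemma 2(b), Lemma 3 applies with $\mathcal J=\mathcal I$ and $h=\mathbf 1\{X_0=a,Z_{-k}^k=u\}$. Since $h^\infty$ is $\mathcal I$-measurable, $q_k^\infty[a,u]=h^\infty=E[h^\infty\mid Z]$.

**Part 3, sufficiency.** Let the channel be revealing. It suffices to show that $\epsilon_{n,k}\to0$ for each $k$. Then $\epsilon_{n,k_n}\to0$ for a slowly growing $k_n$, and Lemma 1 applies.

The expectation in (2) is convex and continuous in $g$, which ranges over a compact convex set. By the minimax theorem there is a law $P_n$ on $\mathcal A^n$ such that

$$\epsilon_{n,k}=\min_gE_{P_n}\|g(Z^n)-q_k\|_1.$$

Extend $X^n\sim P_n$ by zeros to a two-sided sequence $X$, and let $\mu_n$ be the average of the laws of $TX,\dots,T^nX$. Pass to a subsequence along which $\epsilon_{n,k}$ tends to its upper limit and $\mu_n$ converges weakly. The limit $\mu$ is stationary.

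Let $h$ be the unit vector with its one at position $(X_0,Z_{-k}^k)$, and fix $\eta>0$. For the source $\mu$, the limit $h^\infty=q_k^\infty$ is a function of $Z$. By martingale convergence and the ergodic theorem, there are $r,m$ such that the probability vector $g_0(Z_{-r}^r)=E_\mu[h^\infty\mid Z_{-r}^r]$ satisfies

$$\int\varphi\,d(\mu\times\nu)\le\eta,\qquad\text{where }\varphi=\|g_0-A_mh\|_1.$$

On words of probability zero, let $g_0$ be any probability vector. Let $g(Z^n)$ be the average of $g_0(Z_{i-r}^{i+r})$ over $r<i\le n-r$. Since $A_n(A_mh)-A_nh=O(m/n)$, we have, pointwise,

$$\|g(Z^n)-q_k\|_1\le A_n\varphi+O((r+m+k)/n).$$

Taking expectations under $P_n$ gives $\epsilon_{n,k}\le\int\varphi\,d(\mu_n\times\nu)+o(1)$. The function $\varphi$ is local, so the right side has limit at most $\eta$ along the subsequence. As $\eta$ is arbitrary, $\epsilon_{n,k}\to0$.

**Part 2, necessity.** Assume (U2), and let $\mu_1*\nu=\mu_2*\nu$. Choose $V$ uniformly in $\{1,2\}$ and draw $X$ from $\mu_V$. Then $V$ is a label independent of $Z$. By Lemma 2(c) and (4), the conditional law of $X_0$ given $(Z,V)$ does not depend on $V$. So $(X_0,Z)$ has the same law under both sources.

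**Part 2, sufficiency.** Let $N$ be weakly mixing. For a source $X$, let $\mu_X$ be its limiting empirical law, that is, its random ergodic component. Lemma 4 and linearity give, almost surely,

$$h^\infty=\int h\,d(\mu_X\times\nu)\quad\text{for all local }h. \tag{6}$$

In particular, $\mu_X*\nu$ is the limiting empirical law of $Z$, and so is a function of $Z$. Also, $q_k^\infty$ is the law of $(X_0,Z_{-k}^k)$ under the source law $\mu_X$.

By identifiability, the law of $(X_0,Z_{-k}^k)$ under a stationary $\mu$ is a function of $\mu*\nu$. This function is continuous, because both laws are continuous in $\mu$ and the stationary laws form a compact set. Thus the channel is revealing, and part 3 gives (U1). □

## 3. Binary Channels

Throughout this section $M=2$.

### 3-A. Hamming Loss

The converse in Theorem 1 shows that universality fails for some loss function. Under one further condition, it fails for the bit error rate itself. With $N'$ an independent copy of $N$, let

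$$\Theta=\lim_n\frac1n\sum_{i=1}^n(-1)^{N_i\oplus N_i'}.$$

**Theorem 3.** *Let the channel be invertible, with $\Theta\ne0$ almost surely. Under Hamming loss, a universal sequence of denoisers exists, in either sense, if and only if $N$ is weakly mixing.*

The proof is in Appendix B. The condition on $\Theta$ holds in Examples 1 and 2, where $\Theta\ge(1-2\delta)^2$. It also holds for all ergodic noise with $P(N_0=1)<1/4$, since then $\Theta\ge1-4P(N_0=1)$.

### 3-B. The Burst Noise Channel

Consider the Gilbert–Elliott channel (cf. [5]), the main application in [12]. Its state $S$ is a stationary Markov chain on $\{1,2\}$ with transition probabilities $p_{12},p_{21}>0$. Given $S$, the $N_i$ are independent Bernoulli$(\delta_{S_i})$. Put $\theta=1-p_{12}-p_{21}$ and $d(s)=1-2\delta_s$. Call the channel *nondegenerate* if $0<|\theta|<1$ and $\delta_1,\delta_2\ne1/2$. Its noise is then mixing.

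Represent functions of the state in a basis $(1,\phi)$, where $\phi$ has stationary mean zero. The transition operator has matrix $K=\operatorname{diag}(1,\theta)$. Let $J$ be the matrix of multiplication by $d$. For the character $\psi$ with support $i_1<\dots<i_r$, put

$$H_\psi=JK^{i_2-i_1}J\cdots K^{i_r-i_{r-1}}J.$$

By the Markov property, $\hat\nu(\psi)=E\prod_jd(S_{i_j})=(H_\psi)_{11}$. Invertibility thus requires the first diagonal entry of every $H_\psi$ to be nonzero. For universal denoising, either diagonal entry will do.

**Theorem 4.** *For a nondegenerate burst noise channel, each of (U1) and (U2) holds if and only if every $H_\psi$ has at least one nonzero diagonal entry.*

The proof is in Appendix C.

**Example 3 (Universality without invertibility).** Take $\delta_1=0.1$, $\delta_2=0.7$, $p_{12}=1/2$ and $p_{21}=1$. The stationary law is $(2/3,1/3)$. With $\phi=(1,-2)$ we have $d=0.4(1+\phi)$ and $\phi+\phi^2=2$. Hence

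$$J=0.4R,\qquad R=\begin{pmatrix}1&2\\1&0\end{pmatrix},\qquad K=-\frac12\begin{pmatrix}-2&0\\0&1\end{pmatrix}.$$

Since $(JKJ)_{11}=0$, the matrix $\Pi_k$ is singular for every $k\ge1$.

On the other hand, $\operatorname{diag}(-2,1)\equiv I\pmod 3$. Every $H_\psi$ is therefore a nonzero multiple of an integer matrix congruent to a power of $R$. Modulo 3, the diagonals of $R$ and $R^2$ are $(1,0)$ and $(0,2)$, and $R^3\equiv2I$. So no $H_\psi$ has zero diagonal, and universal denoisers exist in both senses for every loss function.

## 4. Conclusion

Each hypothesis on the channel in [12, Theorem 1] has been replaced by an exact condition. On invertible channels, summable mixing becomes weak mixing, and the Zhang–Weissman denoiser is universal for all losses whenever any scheme is. For weakly mixing noise, invertibility becomes the strictly weaker property of identifiability. With neither hypothesis, the two conclusions are attainable for all losses exactly when the channel is revealing.

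We do not claim that the context lengths in Corollary 1 are optimal. For memoryless noise, [11] allows longer ones. The denoiser $\tilde X^{n,k}$ comes with no efficiency guarantee. We have also not decided whether (U2) implies (U1) when invertibility and weak mixing both fail.

## Appendix A. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $x^n$, and write $Q=M^{2k+1}$ and $m=n-2k$. For $k<i\le n-k$ define $e_i\in\mathbb R^Q$ by

$$e_i(u)=\mathbf 1\{Z_{i-k}^{i+k}=u\}-\Pi_k(x_{i-k}^{i+k},u).$$

Then $E\|e_i\|_2^2\le1$. For $i<j$, the expectation $E\langle e_i,e_j\rangle$ is the sum in (3) with $t=j-i$ and $d=x_{i-k}^{i+k}\ominus x_{j-k}^{j+k}$. Hence, for every index set $I$,

$$E\Big\|\sum_{i\in I}e_i\Big\|_2^2\le|I|\,\Gamma_{k,n}. \tag{7}$$

Let $G_a=\sum_{i:x_i=a}e_i$ and $G=\sum_aG_a$. Let $r$ be the empirical distribution of the $(2k+1)$-tuples of $x^n$, and put $q^\circ[a,u]=\sum_{y:y_0=a}r(y)\Pi_k(y,u)$. Since $\hat P^T=r^T\Pi_k+G^T/m$,

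$$(q_k-q^\circ)[a,u]=\frac{G_a(u)}m,\qquad(\hat q_k-q^\circ)[a,u]=\frac1m\sum_{y:y_0=a}(G^T\Pi_k^{-1})(y)\,\Pi_k(y,u).$$

The rows of $\Pi_k$ sum to one, so the Cauchy–Schwarz inequality gives

$$m\|\hat q_k-q_k\|_1\le\sqrt Q\,\kappa_k\|G\|_2+\sqrt{MQ}\,\Big(\sum_a\|G_a\|_2^2\Big)^{1/2}. \tag{8}$$

By (7), both $E\|G\|_2^2$ and $E\sum_a\|G_a\|_2^2$ are at most $m\Gamma_{k,n}$. Lemma 1 completes the proof. □

*Proof of Corollary 1.* Below, $C$ denotes constants independent of $n,k,j$.

1. For $t>2k$ we have $\rho_k(t)\le Q\alpha_{t-2k}$, so $\Gamma_{k,n}\le1+4k+2Q\sum_t\alpha_t\le CQ$. Also $1\le\kappa_k\le Q\|\Pi_k^{-1}\|$. The hypothesis therefore forces $k_n=O(\log n)$, and the bound of Theorem 2 is $O(\sqrt{\tau_n}+k_n/n)$.

2. We use the Rademacher–Menshov argument. Every initial segment of an interval of length $2^j$ is a union of at most $j+1$ dyadic intervals of distinct lengths. By (7) and Cauchy–Schwarz, the largest squared norm of a partial sum of the $e_i$ over that interval has expectation at most $C(j+1)^22^jQ$. The same holds for the stacked vector $(G_a)_a$. For $k=O(j)$ and large $j$, (8) now gives

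$$E\max_{2^{j-1}<n\le2^j}\|\hat q_k-q_k\|_1^2\le Cj^22^{-j}M^{8k}\|\Pi_k^{-1}\|^2.$$

In this range of $n$, the sequence $k_n$ takes $O(j)$ values. For each of them the right side is $O(j^{-3})$. The sum over these values and over $j$ is finite, so $\|\hat q_{k_n}-q_{k_n}\|_1\to0$ almost surely. Apply Lemma 1.

3. Let $\{\sigma(u)\}$ be independent uniform signs. The sum in (3) is the average over $\sigma$ of the covariance of $\sigma(N_{-k}^k)$ and $\sigma(N_{t-k}^{t+k}\ominus d)$. For $t>2k$, each such covariance is at most $4\alpha^*_{t-2k}$. Thus $\Gamma_{k,n}\le C(k+1)$, and Theorem 2 applies. □

## Appendix B. Proof of Theorem 3

Sufficiency follows from Theorem 1. Suppose that $N$ is not weakly mixing. By Lemma 2(b) and (c), it is enough to construct a source and a label with $U(Z,V)<U(Z)$ under Hamming loss.

*Step 1: an eigenfunction breaks a tie.* Let $\psi$ be a non-diffuse character with smallest support. After a translation, $\psi=s\chi$, where $s(y)=(-1)^{y_0}$ and $\chi$ is diffuse. For some $\lambda$ with $|\lambda|=1$, the projection $f$ of $\psi-\hat\nu(\psi)$ onto the eigenspace $\{f:f\circ T=\lambda f\}$ is nonzero. It satisfies

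$$Ef=0,\qquad E[\psi\bar f]=\|f\|_2^2>0,\qquad E[\chi\bar f]=0.$$

Put $Y=N\oplus N'$ and $F=f(N')$. The least error probability in guessing $N_0'$ from information $\mathcal F$ is

$$b(\mathcal F)=\tfrac12\left(1-E\big|E[s(N')\mid\mathcal F]\big|\right).$$

On $\{Y_0=1\}$ we have $s(N)=-s(N')$, so exchanging $N$ and $N'$ shows that $E[s(N')\mid Y]=0$ there. However,

$$2E\left[\mathbf 1\{Y_0=1\}s(N')\chi(Y)\bar F\right]=E\left[(s(N')-s(N))\chi(N)\chi(N')\bar F\right]=\hat\nu(\chi)\|f\|_2^2\ne0.$$

Thus $E[s(N')\mid Y,F]$ does not vanish almost everywhere on $\{Y_0=1\}$. Together with Jensen's inequality on $\{Y_0=0\}$, this gives $b(Y,F)<b(Y)$. By martingale convergence there are $k$ and $\eta>0$ with

$$b(Y_{-k}^k,F)\le b(Y)-\eta. \tag{9}$$

*Step 2: turning $F$ into a label.* Choose $\gamma$ on the unit circle, and put $\beta=\lambda\gamma^2$, so that no ratio of two different members of the list $1,\gamma,\gamma^{-1},\beta,\beta^{-1}$ is an atom of the spectral measure of the uncentered process $(-1)^{Y_i}$. Each ratio contains a nonzero power of $\gamma$, so this excludes only countably many $\gamma$.

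Let $\xi,\zeta$ be independent and uniform on the unit circle, and fix $0<\varepsilon<1/4$. Given $(\xi,\zeta)$, let the $W_i$ be independent Bernoulli$(p_i)$, where

$$p_i=\varepsilon\left(2+\operatorname{Re}(\gamma^i\xi)+\operatorname{Re}(\beta^i\zeta)\right).$$

Take $(W,\xi,\zeta)$ independent of $(N,N')$, and set

$$X=N'\oplus W,\qquad V=F\xi^2\bar\zeta.$$

The map $(N',W,\xi,\zeta)\mapsto(TN',TW,\gamma\xi,\beta\zeta)$ preserves the joint law, shifts $X$, and fixes $V$ almost surely. So $X$ is a source with label $V$, and $Z=Y\oplus W$.

The variables $(-1)^{Z_i}-(-1)^{Y_i}(1-2p_i)$ are bounded and orthogonal. Expanding $p_i$ and using the choice of $\gamma$, we obtain the $L^2$ limits

$$\frac1n\sum_{i=1}^nw^{-i}(-1)^{Z_i}\longrightarrow\begin{cases}(1-4\varepsilon)\Theta,&w=1,\\-\varepsilon\xi\Theta,&w=\gamma,\\-\varepsilon\zeta\Theta,&w=\beta.\end{cases}$$

Since $\Theta\ne0$, both $\xi$ and $\zeta$ are functions of $Z$. Hence $F$ is a function of $(Z,V)$.

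*Step 3: comparing risks.* Apply the optimal rule in (9) to $(Z_{-k}^k,F)$. When $W_{-k}^k=0$, we have $Z_{-k}^k=Y_{-k}^k$ and $X_0=N_0'$. Since $Ep_i=2\varepsilon$,

$$U(Z,V)\le b(Y)-\eta+2\varepsilon(2k+1).$$

On the other hand, $U(Z)\ge U(Y,W)=b(Y)$, because $W$ is independent of $(N,N')$. For small $\varepsilon$ this gives $U(Z,V)<U(Z)$. □

## Appendix C. Proof of Theorem 4

For a nonconstant character $\psi$, write $H=H_\psi$, and let $\ell$ be the number of sites in the smallest interval containing its support. By nondegeneracy, $J$, $K$ and $H$ are invertible.

*Sufficiency.* By (6) and part 3 of Theorem 1, it suffices to recover each ergodic law $\mu$ from $\mu*\nu$ by a fixed measurable procedure. We recover each $\hat\mu(\psi)$, using $\widehat{\mu*\nu}=\hat\mu\hat\nu$.

If $H_{11}\ne0$, divide by $\hat\nu(\psi)$. Otherwise $H_{22}\ne0$ by hypothesis, and $H_{12}H_{21}\ne0$ because $H$ is invertible. Let

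$$\Psi_{ijl}=(\psi\circ T^i)(\psi\circ T^j)(\psi\circ T^l),$$

where $i,j,l$ are pairwise at least $\ell$ apart. If $g,g'\ge1$ are the gaps between the three supports, then

$$\hat\nu(\Psi_{ijl})=(HK^gHK^{g'}H)_{11}=\theta^{g+g'}H_{12}H_{22}H_{21}\ne0.$$

All but $O(n^2)$ triples in $\{1,\dots,n\}^3$ are separated in this way. By ergodicity,

$$\hat\mu(\psi)^3=\lim_nE_\mu(A_n\psi)^3=\lim_n\frac1{n^3}\sum_{\text{separated }i,j,l}\frac{\widehat{\mu*\nu}(\Psi_{ijl})}{\hat\nu(\Psi_{ijl})}.$$

Since $\hat\mu(\psi)$ is real, its cube determines it.

*Necessity.* Suppose $H_{11}=H_{22}=0$. Translate $\psi$ so that its support ends at $0$, and write $\psi(y)=(-1)^{y_0}\chi(y)$. Define two stationary laws $\mu_\pm$ as follows. Partition $\mathbb Z$ into blocks of length $\ell$ with a uniformly random offset. Fill the blocks independently according to the probability mass function $2^{-\ell}(1\pm\psi)$, with $\psi$ translated to the block.

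For a given offset, the mean of a character is $(\pm1)^r$ if it is a product of $r$ distinct block translates of $\psi$, and zero otherwise. So $\hat\mu_+(\Psi)\ne\hat\mu_-(\Psi)$ only if $\Psi$ is such a product with $r$ odd. In that case $H_\Psi$ is a product of an odd number of antidiagonal matrices and some diagonal ones, and $\hat\nu(\Psi)=0$. Hence $\mu_+*\nu=\mu_-*\nu$. However,

$$E_{\mu_\pm}\left[(-1)^{X_0}\chi(Z)\right]=\hat\mu_\pm(\psi)\hat\nu(\chi)=\pm\hat\nu(\chi)/\ell.$$

It remains to check that $\hat\nu(\chi)\ne0$. This is clear if $\chi$ is constant. Otherwise $H=H_\chi K^gJ$ for some $g\ge1$, and

$$\hat\nu(\chi)=(HJ^{-1})_{11}=H_{12}(J^{-1})_{21}.$$

Here $H_{12}\ne0$ because $H$ is invertible. If $(J^{-1})_{21}=0$, then $1/d$ is constant, so $H$ is diagonal. This is impossible for an invertible matrix with zero diagonal. The channel is therefore not identifiable, and part 2 of Theorem 1 shows that (U1) and (U2) fail. □
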